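# Instance-specific pose distributions under arbitrary canonicals: minimax rates up to logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-pose decompositions report poses relative to a canonical orientation that is arbitrary and differs between classes. RECON removes this offset, but its guarantee needs large classes, whereas datasets often consist of many small ones. We determine, up to powers of $\log k$, how well pose distributions can be recovered from $n$ classes of $k$ poses each, on any compact connected Lie group of positive dimension. Class membership is given. Each class has its own offset and its own distribution, and the distributions are assumed to form an unknown set with polynomial covering numbers. Once $n$ exceeds a fixed power of $k$, the optimal average Wasserstein error for individual distributions is $k^{-1/2}$, whatever the dimension of the group. For their population it is $(k\log n)^{-1/2}+1/k$, and the offsets alone force this error. The main tool is a Jackson theorem for arbitrary normed spaces: on $N$ points of the unit ball, every 1-Lipschitz function is within $\varepsilon$ of a polynomial of degree $\mathrm{polylog}(N/\varepsilon)/\varepsilon$. Our estimators are not computationally efficient.

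## 1 Introduction

Different objects occur in different ranges of orientations. Symmetry discovery at the instance level asks for these ranges, in the form of one distribution on a group $\mathcal G$ for each kind of object. Class-pose decompositions supply pose measurements without supervision [22], but only relative to an arbitrary canonical. RECON [18] collects the poses in one class and recenters them at their Fréchet mean. Its authors show consistency as the class size grows and the noise vanishes.

Their molecular experiment lies in a different regime. It has about 2,200 classes and uses 25 neighbors for each estimate. Many of its classes share a distribution, although the learner is not told which. This raises a basic question: *can many small classes, each with its own distribution and its own arbitrary canonical, take the place of large ones?*

We answer this question up to logarithmic factors. We assume no parametric form, density, unique Fréchet mean or separation between distributions. We do assume correct class membership, and that the distributions present form a set of finite metric dimension.

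**Contributions**

1. Under these assumptions, we find the minimax rates for individual pose distributions and for their population, for all $n\ge1$ and $k\ge2$ (Theorem 3.1).
2. We prove a Jackson theorem in which the dimension of a normed space is replaced by the logarithm of the number of points (Theorem 3.2).
3. We deduce that correlations of order $k$ determine every distribution on a compact connected Lie group up to translation and Wasserstein error $\mathrm{polylog}(k)/k$. The exponent is optimal (Corollary 5.1).

## 2 Preliminaries

**Poses and offsets.** A class-pose model contains an equivariant pose map $\psi$. If an input is a reference object $\gamma$ transformed by $g$, the reported pose is $g\Gamma$, where $\Gamma=\psi(\gamma)$ is unknown. A pose distribution $\mu$ is therefore observed as its right translate $\mu\Gamma$.

**Distances.** Throughout, $\mathcal G$ is a compact connected Lie group of dimension $d\ge1$. It carries a bi-invariant Riemannian distance $\rho$, scaled to have diameter one. Let $W$ be the 1-Wasserstein distance on the set $\mathcal P$ of Borel probability measures on $\mathcal G$. Translations preserve $W$, and $W(\mu g,\mu h)\le\rho(g,h)$. We compare distributions up to their canonical by
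$$\overline W(\mu,\nu)=\min_{g\in\mathcal G}W(\mu g,\nu).$$

**Polynomials.** A polynomial on a real normed space means a real polynomial in finitely many continuous linear functionals.

## 3 Method

### 3.1 Problem statement

**(i) Observations.** Class $i\le n$ has an unknown distribution $\mu_i\in\mathcal P$ and an unknown offset $\Gamma_i\in\mathcal G$. We observe mutually independent poses
$$Y_{i1},\dots,Y_{ik}\sim P_i:=\mu_i\Gamma_i .$$

**(ii) Variation across classes.** Fix $A\ge2$ and $m\ge0$. A tuple $(\mu_1,\dots,\mu_n)$ is *admissible* if, for every $t\in(0,1]$, its entries can be covered by at most $At^{-m}$ balls of $\overline W$-radius $t$. Offsets do not affect admissibility.

The case $m=0$ allows up to $A$ arbitrary types of distribution. A Lipschitz family with $m$ bounded parameters is admissible for a suitable $A$, and then all the $\mu_i$ may differ. The estimator knows $A$ and $m$, but neither the family nor which classes resemble each other.

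**(iii) Targets.** One target is the list of individual distributions. The other is their *population* $\Pi=\frac1n\sum_i\delta_{\mu_i}$, which records which distributions occur and how often. Let $\mathbb W$ be the 1-Wasserstein distance with ground cost $\overline W$. Define
$$R_{\rm inst}=\inf_{(\hat\mu_i)}\sup\ \mathbb E\,\frac1n\sum_i\overline W(\hat\mu_i,\mu_i),
\qquad
R_{\rm pop}=\inf_{\hat\Pi}\sup\ \mathbb E\,\mathbb W(\hat\Pi,\Pi).$$
The suprema run over admissible tuples and all offsets. Taking $\hat\Pi=\frac1n\sum_i\delta_{\hat\mu_i}$ shows that $R_{\rm pop}\le R_{\rm inst}$.

### 3.2 Recovering pose distributions from many classes

Our main result bounds both risks from above and below. The proofs of both theorems in this section are in Appendix B.

**Theorem 3.1 (Minimax rates).** *Let $\mathcal G$ be a compact connected Lie group of dimension $d\ge1$, and consider the model of Section 3.1 with $A\ge2$ and $m\ge0$. Put*
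$$r=\min\{k^{-1/d},\,(nk)^{-1/(d+m)}\}.$$
*There are constants $c,C>0$, depending only on $(\mathcal G,\rho,A,m)$, such that for all $n\ge1$ and $k\ge2$,*
$$c\Big(r+\frac1{\sqrt k}\Big)\le R_{\rm inst}\le C(\log k)^{3/2}\Big(r+\frac1{\sqrt k}\Big),\tag{a}$$
$$c\Big(r+\frac1{\sqrt{k\log(en)}}+\frac1k\Big)\le R_{\rm pop}\le C(\log k)^{12}\Big(r+\frac1{\sqrt{k\log(en)}}+\frac1k\Big).\tag{b}$$
*The lower bound $c\big((k\log(en))^{-1/2}+1/k\big)$ in (b) holds even if all classes are known to share one distribution.*

**Interpretation.** The term $r$ is the cost of learning the family, and it decays polynomially in $n$. The term $k^{-1/2}$ is the cost of locating one class within that family. The population can be learned more accurately than its members, but only slowly, and the gain ends at $1/k$ when $\log n$ is of order $k$.

With one shared distribution and known offsets, pooling would drive the error to zero as $n\to\infty$. Arbitrary canonicals therefore create a barrier on their own. For large $n$, letting every class have its own distribution raises that barrier by at most a power of $\log k$.

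### 3.3 Estimating populations via polynomials

By duality, estimating $\Pi$ reduces to estimating $\frac1n\sum_iF(P_i)$ for Lipschitz functions $F$. A class of size $k$ gives an unbiased estimate of any polynomial in $P_i$ of degree at most $k$. We therefore need to approximate $F$ by such a polynomial.

Classical approximation theorems do not apply. The translates of even one distribution can span an infinite-dimensional space, and the Wasserstein norm is not Euclidean. The next theorem removes both obstacles.

**Theorem 3.2 (Jackson theorem in normed spaces).** *Let $X$ be a real normed space, $S$ a nonempty finite subset of its unit ball, $0<\varepsilon\le1$, and $\ell=\lceil\log_2(4|S|/\varepsilon)\rceil$. For every 1-Lipschitz $F:X\to[-1,1]$ there is a polynomial $p$ such that*

1. *$\deg p\le C\ell^{12}/\varepsilon$;*
2. *$|p-F|\le2\varepsilon$ at all points within distance $c\varepsilon^2/\ell^8$ of $S$;*
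3. *$|p|\le e^{C\ell^9}$ on the ball of radius 2.*

*The constants $c,C>0$ are universal.*

The factor $1/\varepsilon$ is the classical rate on an interval. Some dependence on $\log|S|$ is necessary, since approximating parity on $\{-1,1\}^j\subset\ell_\infty^j$ with error below one requires degree $j$.

**Algorithm 1: Population recovery for large $n$**

1. Apply Theorem 3.2 to all polynomial-size subsets of a fine net of $\mathcal P$, and to a net of Lipschitz functions on each subset.
2. For each resulting polynomial $p$ and each class $i$, compute an unbiased estimate of $p(P_i)$.
3. Clip these estimates and average them over classes.
4. Return the population of an admissible tuple that best matches the averages.

No class is aligned or centered, so the procedure does not need Fréchet means to be unique.

## 4 Related work

**Class-pose decomposition methods.** The observation model comes from the noise-free case of RECON [18], which builds on [22]. Proposition 3.1 of [18] concerns a single class in the large-sample limit. With many classes, the offsets become incidental parameters in the sense of Neyman and Scott [12].

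**Alignment and higher-order correlations.** Exact recovery from correlations is known under conditions on Fourier supports [1, 2], or under invertibility and genericity conditions [8, 9]. Our bounds are approximate and need no such conditions. Bigot et al. [5] estimate one periodic intensity from randomly shifted Poisson processes with a known shift distribution. Our lower bound hides the relative phase of two frequencies, an idea used for Gaussian multi-reference alignment by Bandeira, Niles-Weed and Rigollet [3].

**Learning populations from grouped samples.** The closest statistical results are those of Tian, Kong and Valiant [16] and Vinayak et al. [20]. They obtain the rates $1/k$ and $(k\log n)^{-1/2}$ for populations of coin biases, where the parameter is a scalar. Rabani, Schulman and Swamy [13] show that exact recovery of $N$-component mixtures needs groups of size $2N-1$. Li et al. [11] treat continuous mixtures, with group size polynomial in their linear dimension and in $1/\varepsilon$. In our problem the linear dimension is unbounded.

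**Proof techniques.** Combining polynomial approximation with unbiased estimation follows [10, 20]. Our minimum-distance estimators follow Yatracos [23], and multiscale bounds on $W$ are standard [21]. Lemma B.1 adapts the subsampling of Valiant and Vazirani [19], as used in probabilistic polynomials for OR [4, 15]. Those polynomials concern Boolean inputs. Our additional step staggers the thresholds across subsampling levels, which keeps the polynomial bounded on the given real inputs, including those close to a threshold.

## 5 Consequences

**Rotations in 3D.** Before any parametric fit, RECON returns a translate of an empirical measure with $k$ atoms. Every such measure is at distance at least $ck^{-1/d}$ from Haar measure. On $SO(3)$, its worst-case error is thus at least $ck^{-1/3}$ for every $n$. Up to logarithms, Theorem 3.1 gives $k^{-1/2}$ for individual classes once $n\ge k^{(m+1)/2}$, and $1/k$ for the population once $n\ge e^k$.

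**Natural poses.** Suppose $\mu$ has a stable Fréchet mean at the identity, in the sense that every Fréchet mean of every $\nu$ lies within $\lambda W(\nu,\mu)$ of $e$. Let $\hat\Gamma$ be a Fréchet mean of $\hat\mu$. Then
$$W(\hat\mu\hat\Gamma^{-1},\mu)\le(1+\lambda)\overline W(\hat\mu,\mu).$$
To see this, apply stability to the best translate $\hat\mu g$, which has $\hat\Gamma g$ as a Fréchet mean. So if all the $\mu_i$ are stable with a common $\lambda$, the upper bound in (a) carries over to the identity-centered distributions sought in [18].

**Resolution of correlations.** The correlation of order $k$ of $\mu$ is the measure $\int_{\mathcal G}(\mu g)^{\otimes k}\,dg$, where $dg$ is Haar probability.

**Corollary 5.1.** *Let $\mathcal G$ be as in Theorem 3.1 and $k\ge2$. Any $\mu,\nu\in\mathcal P$ with equal correlations of order $k$ satisfy $\overline W(\mu,\nu)\le C(\log k)^{12}/k$. Some such pair satisfies $\overline W(\mu,\nu)\ge c/k$.*

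*Proof.* Give all classes the distribution $\mu$, or all classes $\nu$, with independent Haar offsets. The data have the same law in both cases, so $\overline W(\mu,\nu)\le2R_{\rm pop}$. Let $n\to\infty$. The second claim follows from Lemma B.3 with $L=k+1$, after a further Haar translation. ∎

**Mixtures without a group.** Theorem 3.2 also applies outside symmetry discovery.

**Corollary 5.2.** *Let two probability measures on the unit ball of a real normed space have at most $N$ atoms each. If they agree on all polynomials of degree at most $k\ge1$, their 1-Wasserstein distance is at most $C\log^{12}(2Nk)/k$, with $C$ universal.*

*Proof.* Take $\varepsilon=C'\log^{12}(2Nk)/k$ with $C'$ large. If $\varepsilon>1$, the claim is trivial. Otherwise apply Theorem 3.2 to the union of the supports and use duality. ∎

For mixtures of $N$ distributions on a finite set, groups of size $\mathrm{polylog}(N/\varepsilon)/\varepsilon$ therefore identify the mixing measure to accuracy $\varepsilon$, with total variation as ground cost. Exact identification needs $2N-1$ in the worst case.

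## 6 Limitations and future work

We have determined, up to logarithms, how far the number of classes can compensate for their size.

**Limitations.** The estimators search over exponentially large families, and we do not know whether the rates can be attained efficiently. The logarithmic exponents are not optimized. We take class membership as correct and treat any pose noise as part of $\mu_i$, so errors from nearest-neighbor retrieval are outside the model. The lower bounds are worst-case statements, and known parametric families may allow much faster rates.

## References

[1] R. Adler, A. Konheim. A note on translation invariants. *Proc. AMS*, 1962.

[2] A. Agulnick, T. Busick-Warner. Higher-order autocorrelations on finite abelian groups. arXiv:2604.13310.

[3] A. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. arXiv:1702.08546.

[4] R. Beigel, N. Reingold, D. Spielman. The perceptron strikes back. *Structure in Complexity Theory*, 1991.

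[5] J. Bigot, S. Gadat, T. Klein, C. Marteau. Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. arXiv:1105.3625.

[6] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 2010.

[7] S. Dineen. *Complex Analysis on Infinite Dimensional Spaces*. Springer, 1999.

[8] D. Edidin, M. Satriano. Orbit recovery for band-limited functions. arXiv:2306.00155.

[9] R. Kakarala. The bispectrum as a source of phase-sensitive invariants for Fourier descriptors: a group-theoretic approach. *J. Math. Imaging Vis.*, 2012.

[10] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[11] J. Li, Y. Rabani, L. Schulman, C. Swamy. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.

[12] J. Neyman, E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

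[13] Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. *ITCS*, 2014.

[14] T. Rivlin. *Chebyshev Polynomials*. Wiley, 1990.

[15] J. Tarui. Probabilistic polynomials, AC$^0$ functions and the polynomial-time hierarchy. *Theoret. Comput. Sci.*, 1993.

[16] K. Tian, W. Kong, G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.

[17] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] A. Urbano, D. W. Romero, M. Zimmer, S. Pokutta. RECON: Robust symmetry discovery via explicit canonical orientation normalization. arXiv:2505.13289.

[19] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

[20] R. K. Vinayak, W. Kong, G. Valiant, S. Kakade. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

[21] J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.

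[22] R. Winter, M. Bertolini, T. Le, F. Noé, D.-A. Clevert. Unsupervised learning of group invariant and equivariant representations. *NeurIPS*, 2022.

[23] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

## Appendix A: Background

We use the following standard facts.

**Geometry and duality.** Balls of radius $t\le1$ in $\mathcal G$ have Haar measure comparable to $t^d$. Hence $\mathcal G$ has a $t$-net of size $Ct^{-d}$, and $(\mathcal P,W)$ has a $t$-net of log-cardinality at most $Ct^{-d}\log(2/t)$.

The 1-Wasserstein distance is the supremum of $\langle f,\mu-\nu\rangle:=\int f\,d(\mu-\nu)$ over 1-Lipschitz $f$. This formula defines a norm on signed measures of mass zero on $\mathcal G$, whose continuous linear functionals are integrals of Lipschitz functions. The map $P\mapsto P-\delta_e$ embeds $(\mathcal P,W)$ isometrically in the unit ball. A 1-Lipschitz function into $[-1,1]$ extends from any subset to the whole space with the same bounds.

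**Markov's coefficient inequality** [14]. If $\sum_{l\le D}a_lt^l$ is bounded in absolute value by $B$ on $[-1,1]$, then
$$|a_l|\le BD^l/l!.\tag{1}$$

**Threshold polynomials** [6]. Let $t\in[0,1]$, $w\in(0,1]$ and $\gamma\in(0,\frac12)$. There is a polynomial of degree at most $Cw^{-1}\log(1/\gamma)$ that maps $[-3,3]$ into $[0,1]$, is at most $\gamma$ on $[-3,t]$, and is at least $1-\gamma$ on $[t+w,3]$. To obtain it, approximate a ramp from $1/6$ to $5/6$ within $1/6$ by Jackson's theorem. Then compose with the probability that a majority of $O(\log(1/\gamma))$ coins of a given bias show heads.

**Polarization** [7]. A symmetric $l$-linear form whose diagonal is bounded by $B$ on the unit ball has norm at most $(l^l/l!)B\le e^lB$. A polynomial of degree at most $k$ is the diagonal of a unique symmetric function of $k$ arguments that is affine in each argument.

**Hoeffding's maximal inequality.** If each of $Z_1,\dots,Z_M$ is an average of $N$ independent variables in $[-B,B]$, then
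$$\mathbb E\max_j|Z_j-\mathbb EZ_j|\le B\sqrt{2\log(2M)/N}.\tag{2}$$

**Lower-bound tools** (see [17] for background).

- *Le Cam.* If two hypotheses have targets at distance $\Delta$ and data laws within total variation $1/2$, the minimax risk is at least $\Delta/4$.
- *Fano, list form.* Let $\omega$ be uniform on $\Omega$, with mutual information $I$ with the data. A data-dependent list of size at most $s<|\Omega|$ contains $\omega$ with probability at most $(I+\log2)/\log(|\Omega|/s)$.
- *Gilbert–Varshamov.* For $M\ge8$, the cube $\{-1,1\}^M$ contains at least $2^{M/8}$ points with pairwise Hamming distances at least $M/8$.

## Appendix B: Proofs

Constants in B.1–B.3 are universal. Later constants may depend on $(\mathcal G,\rho,A,m)$.

### B.1 A bounded test for the maximum

**Lemma B.1.** *Let $\ell\ge2$ be an integer, $0<\varepsilon\le1$ and $w=\varepsilon/(3\ell+1)$. Let $U\subset[-3,3]^N$ with $N,|U|\le2^\ell$. There is a polynomial $q$ of degree at most $C\ell^6/\varepsilon$, with $|q|\le e^{C\ell^3}$ on $[-3,3]^N$, that has the following property.*

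*For each $v\in[-3,3]^N$ within sup-distance $w$ of $U$, there is $\theta\in[0,1]$ with $|q(v)-\theta|\le2^{-\ell}$. Moreover, $\theta=1$ if $\max_iv_i\le0$, and $\theta=0$ if $\max_iv_i\ge\varepsilon$.*

*Proof.* Put $b=\ell+1$ and $t_j=3(\ell-j)w$ for $0\le j\le\ell$. Thus $t_0+w=\varepsilon$ and $t_\ell=0$.

*Subsampling.* We construct sets $\{1,\dots,N\}=R_0\supseteq\dots\supseteq R_\ell$ with $|R_{j+1}|\le|R_j|/2$ such that, for all $u\in U$ and $j<\ell$,
$$\text{if }\{i\in R_j:u_i>t_j-w\}\text{ has more than }b\text{ elements, it meets }R_{j+1}.\tag{3}$$
Given $R_j$, keep each element independently with probability $1/2$. The size condition holds with probability at least $1/2$. Condition (3) fails with probability at most $2^\ell2^{-b-1}=1/4$. So a valid choice exists, and finally $|R_\ell|\le1$.

*The polynomial.* Let $\tau_j$ be the threshold polynomial with parameters $(t_j,w,\gamma)$. Define
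$$Q(z)=\prod_{j=0}^{\ell}\ \sum_{I\subseteq R_j,\ |I|\le b}(-1)^{|I|}\prod_{i\in I}z_{ji},
\qquad q(v)=Q\big((\tau_j(v_i))_{j,i}\big).$$
The polynomial $Q$ is a signed sum of at most $(N+1)^{b^2}\le e^{C\ell^3}$ monomials of degree at most $b^2$. This gives the bound on $|q|$. Choose $\gamma=2^{-\ell}b^{-2}(N+1)^{-b^2}$. Then $\deg q\le Cb^2\ell^3/w\le C'\ell^6/\varepsilon$.

*Evaluation.* Fix $v$ within $w$ of some $u\in U$. At level $j$, call $i\in R_j$ *active* if $v_i>t_j$, and *on* if $v_i\ge t_j+w$. Set $z_{ji}=0$ for inactive indices, $z_{ji}=1$ for indices that are on, and $z_{ji}=\tau_j(v_i)$ otherwise. Each $z_{ji}$ is within $\gamma$ of $\tau_j(v_i)$, so $|q(v)-Q(z)|\le2^{-\ell}$. We claim that
$$Q(z)=\theta:=\prod_{j=0}^\ell\prod_{i\in R_j}(1-z_{ji}).$$

Call a level *crowded* if it has more than $b$ active indices. At an uncrowded level, the truncation omits only zero terms, so the corresponding factor of $Q(z)$ equals $\prod_{i\in R_j}(1-z_{ji})$. This proves the claim when no level is crowded.

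Otherwise let $j$ be the last crowded level. Then $j<\ell$, and all its active indices satisfy $u_i>t_j-w$. By (3), some $i\in R_{j+1}$ also satisfies $u_i>t_j-w$. For this index,
$$v_i>t_j-2w=t_{j+1}+w.$$
So level $j+1$ is uncrowded and has an index that is on. Its factor vanishes, and $Q(z)=0=\theta$.

Clearly $\theta\in[0,1]$. If $\max_iv_i\le0$, no index is active and $\theta=1$. If $\max_iv_i\ge\varepsilon$, some index is on at level 0 and $\theta=0$. ∎

### B.2 Proof of Theorem 3.2

*First layer: bumps.* For $a,b\in S$, choose by Hahn–Banach a functional $f_{ab}$ of norm at most one with $f_{ab}(b-a)=\|b-a\|$. The affine map
$$v^a(x)=(f_{ab}(x-a))_{b\in S}$$
is 1-Lipschitz for the sup-norm and sends the ball of radius 2 into $[-3,3]^S$.

Apply Lemma B.1 to $U=v^a(S)$ and compose with $v^a$. This gives a polynomial $q_a$ of degree at most $D_1=\lceil C\ell^6/\varepsilon\rceil$, bounded by $e^{C\ell^3}$ on the ball of radius 2. It satisfies
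$$q_a(a)\ge\tfrac34,\qquad q_a(s)\le\tfrac14\quad\text{for }s\in S\text{ with }\|s-a\|\ge\varepsilon.\tag{4}$$

Also $|q_a|\le2$ on the ball of radius $w=\varepsilon/(3\ell+1)$ around each $s\in S$. Applying (1) on lines through $s$ gives
$$|q_a(x)-q_a(s)|\le2\big(e^{D_1\|x-s\|/w}-1\big).$$
Let $\eta=c\varepsilon^2/\ell^8$ with $c$ small. For $\|x-s\|\le\eta$ we obtain
$$|q_a(x)-q_a(s)|\le\frac1{3(3\ell+1)}<\frac1{12}.\tag{5}$$

*Second layer: level sets.* For integers $1\le h\le2/\varepsilon$, let $y_h=-1+h\varepsilon$ and $S_h=\{a\in S:F(a)\ge y_h\}$. Apply Lemma B.1, with $1/3$ in place of $\varepsilon$, to the image of $S$ under
$$x\mapsto\big(q_a(x)-\tfrac13\big)_{a\in S_h}.$$
Let $p_h$ be one minus the resulting composition. If $S_h$ is empty, let $p_h=0$.

Suppose $\|x-s\|\le\eta$ with $s\in S$. By (5), the lemma applies at $x$, so $p_h(x)$ is within $2^{-\ell}$ of some $\theta_h\in[0,1]$. By (4) and (5):

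- If $y_h\le F(s)$, then $s\in S_h$ and $q_s(x)\ge2/3$. Hence $\theta_h=1$.
- If $y_h\ge F(s)+\varepsilon$, every $a\in S_h$ has $\|s-a\|\ge\varepsilon$ and thus $q_a(x)\le1/3$. Hence $\theta_h=0$.

At most one $h$ falls under neither case. Therefore $p=-1+\varepsilon\sum_hp_h$ satisfies
$$|p(x)-F(x)|\le\varepsilon+2\cdot2^{-\ell}+\eta\le2\varepsilon.$$

The outer polynomials have degree at most $D_2=\lceil C\ell^6\rceil$, so $\deg p\le D_1D_2\le C\ell^{12}/\varepsilon$. By (1) on lines through the origin, an outer polynomial is bounded by $e^{C\ell^3}(eB)^{D_2}$ on inputs of sup-norm at most $B$, for any $B\ge1$. Taking $B=e^{C\ell^3}$ proves the third assertion. ∎

### B.3 Unbiased estimation

**Lemma B.2.** *Let $p$ be a polynomial of degree at most $D\le k$ on a real normed space, with $|p|\le B$ on the ball of radius 2. There is a function $T$ such that, for i.i.d. vectors $X_1,\dots,X_k$ in the unit ball with mean $x$,*
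$$\mathbb E\,T(X_1,\dots,X_k)=p(x),\qquad \mathbb E\,T^2\le B^2\exp(4e^3D^2/k).$$

*Proof.* Let $T$ be the symmetric multi-affine function with diagonal $p$. Expand $p(x+v)=\sum_{l\le D}\Lambda_l(v,\dots,v)$ with $\Lambda_l$ symmetric and $l$-linear. By uniqueness of $T$,
$$T=\sum_{l\le D}\binom kl^{-1}\sum_{|I|=l}\Lambda_l\big((X_i-x)_{i\in I}\big).$$
Terms with distinct $I$ are orthogonal, and those with $I\neq\emptyset$ have mean zero. So $\mathbb ET=p(x)$.

By (1) and polarization, $\|\Lambda_l\|\le B(eD)^l/l!$. Since $\|X_i-x\|\le2$ and $\binom kl\ge k^l/(e^ll!)$,
$$\mathbb ET^2\le B^2\sum_{l\le D}\binom kl^{-1}\frac{(2eD)^{2l}}{l!^2}\le B^2\sum_{l\ge0}\frac{(4e^3D^2/k)^l}{l!}.\qquad∎$$

### B.4 Upper bound in Theorem 3.1(a)

*A multiscale bound on $W$.* Embed $\mathcal G$ in an orthogonal group $O(q)$. Let $\mathcal V_L$ be the space of restrictions to $\mathcal G$ of polynomials of degree at most $L$ in the matrix entries. It is translation invariant. Since $\mathcal G$ is a real algebraic variety of dimension $d$, we have $\dim\mathcal V_L\le CL^d$.

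Every 1-Lipschitz $f$ is within $C/L$ of a 1-Lipschitz element of $\mathcal V_L$. To see this, put $y(z)=\|z-I\|_F/(2\sqrt q)$. This quantity is comparable to $\rho(z,e)$, and its square is affine in $z$. Let $j$ be the largest odd integer with $(d+1)(j-1)\le L$, and let $T_j$ be the Chebyshev polynomial. The probability density $\kappa\propto(T_j(y)/y)^{2d+2}$ belongs to $\mathcal V_L$. We have $|T_j(y)/y|\le\min(j,1/y)$, and $|T_j(y)/y|\ge j/2$ for $y\le c/j$. Hence $\int\rho(z,e)\kappa(z)\,dz\le C/L$, and $x\mapsto\int f(xz)\kappa(z)\,dz$ is the required approximation.

Define translation-invariant seminorms
$$\|\sigma\|_s=\max\{\langle f,\sigma\rangle:f\in\mathcal V_{2^s},\ \|f\|_\infty\le2^{-s},\ \mathrm{Lip}(f)\le1\}.$$
Telescoping the approximations gives
$$\|P-P'\|_s\le W(P,P'),\qquad W(P,P')\le C2^{-J}+C\sum_{s=0}^J\|P-P'\|_s.\tag{6}$$

*Covering admissible tuples.* Let $\varepsilon=r+k^{-1/2}$. We may assume $\varepsilon<1$. Choose $J$ with $2^{-J}\le\varepsilon<2^{1-J}$, so that $J+1\le C\log k$. Put $K=\min\{n,\lfloor A\varepsilon^{-m}\rfloor\}$. Whichever term attains the minimum in $r$,
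$$K/(nk)\le\min\{1/k,\,A\varepsilon^d\}.\tag{7}$$

For any admissible tuple there are $K$ distributions such that each entry is within $\varepsilon$ of a translate of one of them. Round the $n$ translations to an $\varepsilon$-net of $\mathcal G$. Round the $K$ distributions to an $\varepsilon$-net for $\|\cdot\|_s$, which has size at most $(3/\varepsilon)^{C2^{sd}}$. Counting also the $K^n$ assignments, we obtain a set $\mathcal N_s$ of tuples with
$$\log|\mathcal N_s|\le C(K2^{sd}+n)\log k.$$
Every admissible tuple is within $3\varepsilon$ of a member of $\mathcal N_s$ in each entry, for the seminorm $\|\cdot\|_s$.

*The estimator.* For each pair $Q,Q'\in\mathcal N_s$, choose functions $(f_i)_{i\le n}$ attaining the seminorms $\|Q_i-Q_i'\|_s$. Let $\mathcal F_s$ be the set of these sequences. For arbitrary tuples, define
$$\Delta(Q,Q')=\sum_{s=0}^J\max_{f\in\mathcal F_s}\Big|\frac1n\sum_i\langle f_i,Q_i-Q'_i\rangle\Big|.$$
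If $Q,Q'$ are admissible, the $s$-th maximum is at least $\frac1n\sum_i\|Q_i-Q_i'\|_s-12\varepsilon$. By (6),
$$\frac1n\sum_iW(Q_i,Q_i')\le C\Delta(Q,Q')+C\varepsilon\log k.\tag{8}$$

Let $\hat P_i$ be the empirical measure of class $i$. By (2),
$$\mathbb E\,\Delta(\hat P,P)\le C\sum_{s=0}^J2^{-s}\sqrt{\frac{(K2^{sd}+n)\log k}{nk}}\le C\varepsilon(\log k)^{3/2}.$$
For the last step, use the first bound in (7) when $d\le2$. When $d>2$, use the second bound together with $2^s\le2/\varepsilon$.

Let $(\hat\mu_i)$ be an admissible tuple that minimizes $\Delta(\hat P,\cdot)$ to within $1/k$. Taking the first such tuple in a fixed countable dense set makes the choice measurable. Then $\Delta(\hat\mu,P)\le2\Delta(\hat P,P)+1/k$. Since $\overline W(\hat\mu_i,\mu_i)\le W(\hat\mu_i,P_i)$, inequality (8) finishes the proof. ∎

### B.5 Upper bound in Theorem 3.1(b)

Let $C_1$ and $C_2$ be large constants. If $\log n<C_2(\log k)^9$, then $k^{-1/2}\le C(\log k)^{9/2}(k\log(en))^{-1/2}$, and the claim follows from (a). So assume $\log n\ge C_2(\log k)^9$. Put
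$$\varepsilon=C_1(\log k)^{12}\Big(\frac1{\sqrt{k\log(en)}}+\frac1k\Big),\qquad\eta=k^{-2}.$$
We may assume $1/k\le\varepsilon\le1$. Embed $\mathcal P$ in a normed space as in Appendix A.

*A finite family of polynomials.* Fix an $\eta/2$-net $\mathcal N$ of $\mathcal P$ with $\log|\mathcal N|\le k^C$. By admissibility and a net of offsets, the entries of any admissible tuple lie within $\eta$ of a subset of $\mathcal N$ of size at most $N_0=k^C$.

For each nonempty $S\subseteq\mathcal N$ with $|S|\le2N_0$, choose an $\varepsilon$-net, for the sup-norm on $S$, of the 1-Lipschitz functions into $[-1,1]$. It needs at most $(3/\varepsilon)^{|S|}$ members. Apply Theorem 3.2 to each of them, and let $\mathcal F$ be the set of all resulting polynomials. Then $\log|\mathcal F|\le k^C$.

In each application $\ell\le C\log k$, with $C$ independent of $C_1$. For large $C_1$, the approximation therefore holds within distance $\eta$ of $S$, and all degrees are at most an integer $D$ with
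$$D\le k,\qquad4e^3D^2/k\le\tfrac18\log(en).$$

Let $P,P'$ be admissible tuples with populations $\Pi,\Pi'$. Choose one $S$ whose $\eta$-neighborhood contains the entries of both. On that neighborhood, every 1-Lipschitz function into $[-1,1]$ is within $3\varepsilon+2\eta\le5\varepsilon$ of a member of $\mathcal F$. Since $\overline W\le W$, duality gives
$$\mathbb W(\Pi,\Pi')\le10\varepsilon+\max_{p\in\mathcal F}\Big|\frac1n\sum_i\big(p(P_i)-p(P'_i)\big)\Big|.\tag{9}$$

*Estimating the averages.* Apply Lemma B.2 to the vectors $\delta_{Y_{ij}}-\delta_e$, $j\le k$. It gives unbiased estimates of $p(P_i)$, independent across $i$, with second moments at most
$$V=e^{C(\log k)^9}(en)^{1/8}.$$
Clip each estimate to $[-kV,kV]$. This changes its mean by at most $V/(kV)=1/k$. Let $Z_p$ be the average of the clipped estimates over classes. By (2),
$$\mathbb E\max_{p\in\mathcal F}\Big|Z_p-\frac1n\sum_ip(P_i)\Big|\le\frac1k+kV\sqrt{\frac{k^C}n}\le\frac2k,$$
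where the last step holds for large $C_2$.

As in B.4, choose an admissible $P'$ that minimizes $\max_p|Z_p-\frac1n\sum_ip(P_i')|$ to within $1/k$, and output its population. By (9), the risk is at most $10\varepsilon+5/k$. ∎

### B.6 Lower bounds in Theorem 3.1

**The cost of arbitrary canonicals.** Fix a closed circle subgroup $H\subseteq\mathcal G$ and identify it with $\mathbb R/2\pi\mathbb Z$. On $H$, the distance $\rho$ is comparable to angular distance. Integrals over $H$ use normalized measure.

**Lemma B.3.** *For an integer $L\ge3$, let $\mu^\pm$ have densities $(1+\cos\theta)(1\pm\cos L\theta)$ on $H$. Then $\overline W(\mu^+,\mu^-)\ge c/L$. Let $Q^\pm$ be the law of $k$ independent samples from $\mu^\pm$ after a common uniform shift in $H$. Then $Q^+=Q^-$ if $L>k$, and in general*
$$\mathrm{TV}(Q^+,Q^-)\le2\sum_{j\ge1}e^{-j^2L^2/(2k)}.$$

*Proof.* The Fourier coefficients of $\mu^\pm$ at frequencies $1$ and $L$ are $\frac12$ and $\pm\frac12$. For $h\in H$ with angle $\theta$, duality gives
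$$W(\mu^+h,\mu^-)\ge c\max\Big\{|e^{i\theta}-1|,\ \frac{|e^{iL\theta}+1|}L\Big\}\ge\frac cL,$$
because $2\le|e^{iL\theta}+1|+L|e^{i\theta}-1|$.

For $g\in\mathcal G$, let $h$ be a nearest point of $H$. Every point of $Hg$ is at distance $\rho(g,h)$ from $H$. Hence
$$W(\mu^+g,\mu^-)\ge\rho(g,h)\ge W(\mu^+g,\mu^+h).$$
It follows that $W(\mu^+h,\mu^-)\le2W(\mu^+g,\mu^-)$, which proves the separation.

For $x\in H^k$, put
$$a_x(\theta)=\prod_{l\le k}\big(1+\cos(x_l-\theta)\big),\qquad b_x^\pm(\theta)=\prod_{l\le k}\big(1\pm\cos L(x_l-\theta)\big).$$
Since $b_x^\pm$ has period $2\pi/L$, the density of $Q^\pm$ at $x$ is
$$\int a_xb_x^\pm\,d\theta=\sum_{j\in\mathbb Z}\hat a_x(jL)\int e^{ijL\theta}b_x^\pm(\theta)\,d\theta.$$
The terms with $j=0$ agree, because $b_x^-(\theta)=b_x^+(\theta+\pi/L)$. The function $a_x$ has degree at most $k$, so the other terms vanish if $L>k$.

In general, use the identity $|1+\cos(t+iy)|=\cosh y+\cos t$. Shifting the contour gives, for $v\ne0$ and $y>0$,
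$$|\hat a_x(v)|\le e^{-|v|y}\int\prod_{l\le k}\big(\cosh y+\cos(x_l-\theta')\big)\,d\theta'.$$
Multiply by $b_x^\pm(\theta)\ge0$ and integrate over $x$. Each coordinate contributes exactly $\cosh y$, as $L>1$. With $y=|v|/k$, the result is $e^{-|v|y}\cosh^ky\le e^{-v^2/(2k)}$. Summing over $v=jL\neq0$ and over both signs, and dividing by two, proves the bound. ∎

Take $L=\min\{k+1,\lceil3\sqrt{k\log(en)}\rceil\}$. Give all classes $\mu^+$, or all classes $\mu^-$, with independent uniform offsets in $H$. The two data laws are within total variation $n\,\mathrm{TV}(Q^+,Q^-)\le1/2$. Le Cam's bound gives
$$R_{\rm pop}\ge\frac cL\ge c'\Big(\frac1{\sqrt{k\log(en)}}+\frac1k\Big).$$
This also proves the last sentence of Theorem 3.1.

**The cost of learning the family.** Let $t=c_1r$ with $c_1$ small. Choose a maximal $3t$-separated set $x_1,\dots,x_M$ in $\mathcal G$, so that $M\asymp t^{-d}$. Choose $x_a'$ at distance $t$ from $x_a$. For $\omega\in\{-1,1\}^M\cup\{0\}$, define
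$$\mu^\omega=\frac1{4M}\sum_{a\le M}\big((2+\omega_a)\delta_{x_a}+(2-\omega_a)\delta_{x_a'}\big).$$
Then $W(\mu^\omega,\mu^0)\le t/4$ and $\mathrm{KL}(\mu^\omega\|\mu^0)\le1/4$.

Let $\Omega$ be a Gilbert–Varshamov set. The $2M$ atoms are $t$-separated, so distinct $\omega,\omega'\in\Omega$ satisfy $W(\mu^\omega,\mu^{\omega'})\ge t/16$. Let $B_\omega$ be the $\overline W$-ball of radius $t/100$ around $\mu^\omega$. Any distribution lies in at most $CM$ of these balls, because the translations that witness its membership are $t/25$-separated.

Put $K=\min\{n,\lfloor r^{-m}\rfloor\}$. Split the classes into $K$ groups, each containing between $n/(2K)$ and $2n/K$ classes. By the definition of $r$, each group contains at most $4r^{-d}$ samples. Give group $j$ the distribution $\mu^{\omega^{(j)}}$ and trivial offsets, with the $\omega^{(j)}$ independent and uniform on $\Omega$. These tuples are admissible: one ball suffices at radii at least $r$, and $K\le r^{-m}$ balls suffice at smaller radii.

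Given an estimate $\hat\Pi$, form the list
$$\mathcal L=\{\omega\in\Omega:\hat\Pi(B_\omega)\ge1/(4K)\}.$$
Its size is at most $CKM$, and $\log(CKM)\le C'\log M$. The mutual information between $\omega^{(j)}$ and the data is at most $r^{-d}\le Cc_1^dM$, while $\log|\Omega|\ge cM$. For small $c_1$, Fano's inequality gives $\Pr(\omega^{(j)}\in\mathcal L)\le1/2$.

If $\omega^{(j)}\notin\mathcal L$, every coupling of $\Pi$ and $\hat\Pi$ moves mass at least $1/(4K)$ from group $j$ by at least $t/100$. Summing over $j$ gives
$$R_{\rm inst}\ge R_{\rm pop}\ge t/800\ge cr.$$

**The cost of locating one class.** Choose $x$ with $\rho(e,x)=1$, and let $\nu_\alpha=(1-\alpha)\delta_e+\alpha\delta_x$. For $\alpha\le1/2$, the triangle inequality gives $\overline W(\nu_\alpha,\delta_e)=\alpha$. So $\nu_{1/4}$ and $\nu_{1/4+c/\sqrt k}$ are at $\overline W$-distance at least $c/\sqrt k$. For small $c$, their $k$-fold products are within total variation $1/2$.

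Assign one of these two distributions to each class, independently and uniformly, with trivial offsets. The tuple is admissible because $A\ge2$. The other classes carry no information about the choice made for class $i$. Le Cam's bound, applied to each class under this prior, gives $R_{\rm inst}\ge c/(4\sqrt k)$.

Together, these three bounds prove the lower bounds in Theorem 3.1. ∎
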